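\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}

\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\dd}{\,\mathrm{d}}

\title{Limits of Strong Convexity in Stochastic Programs\\ with Deviation Risk Measures}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how much strong convexity can be guaranteed in two-stage programs with complete linear recourse and a random right-hand side of dimension $s\ge2$, whose density is at least $r$ on a $\rho$-neighborhood of the domain. Let the dual polytope have thickness at least $2a$ and lie in the ball of radius $L$ about the origin, where $\eps=a/L\le 1/4$. For fixed $s,L,r,\rho$, the worst-case modulus of the expected excess has order $\eps^s$ for targets up to $a\rho$ and is zero for larger targets. That of the upper semideviation has order $\eps^s$ if the recourse costs are nonnegative, and order $\eps^{2s-1}$ without this restriction. For the expectation we find the exact constant. Finally, for every $\delta>0$ it is NP-hard to approximate any of these moduli for a given instance within a factor $\eps^{-(1-\delta)s}$, even for positive costs and the uniform distribution on a cube.
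\end{abstract}

\section{Introduction}

Strong convexity of a recourse function enters stability estimates and convergence rates through its modulus. Once the property is known to hold, it is therefore natural to ask how large the modulus is and whether it can be certified from the data.

Schultz \cite{Schultz} proved strong convexity of the expected recourse function. Claus, Schultz and Sp\"urkel \cite{CSS} obtained it for the expected excess over all targets below an unspecified positive number, and for the upper semideviation when the recourse costs are nonnegative. Claus and Sp\"urkel went on to give a sufficient condition on the target in terms of the extreme rays of the linearity cones \cite[Theorem 2]{CS18}. They also derived valid moduli from a quadratically constrained program and from the thickness of the dual polytope \cite{CS22}. (For \cite{CS22} we rely on the results announced in its abstract.) These are sufficient conditions and lower estimates. Here we give lower estimates together with examples that match them, and we show that efficient algorithms cannot do substantially better.

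Our main example concerns the sign condition on the costs. The authors of \cite{CSS} expect that it can be removed, and the summary of their journal version in \cite{CS18} no longer mentions it. We do not claim the qualitative statement as new. What we show is that the removal has a price: the exponent of the aspect ratio $\eps$ in the worst-case modulus rises from $s$ to exactly $2s-1$. Nothing of the kind happens for the expected excess. Its worst-case modulus stays within a factor $2s$ of the risk-neutral one up to an explicit target, and then drops to zero.

A worst-case bound leaves open the possibility of computing a much better modulus for each given instance. We rule this out, unless $\mathrm P=\mathrm{NP}$, by constructing recourse problems whose modulus encodes the covering number of a hypergraph. Deciding strong convexity is known to be NP-hard for quartic polynomials \cite{AOPT}. In our instances strong convexity always holds, and it is the order of magnitude of the modulus that is hard to find.

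Section \ref{SecPre} fixes the model and provides two tools. Section \ref{SecMain} treats the expectation, the expected excess, the upper semideviation and the computational problem, in this order. Section \ref{SecCon} records a consequence for stability and some open questions.

\section{Preliminaries}\label{SecPre}

\subsection{Recourse Functions and Their Data}

Throughout, $s\ge2$, the norm $\|\cdot\|$ is Euclidean, $B_\rho$ is the closed ball of radius $\rho$ about $0$, and $\omega_k$ is the volume of the unit ball of $\R^k$. For $\varphi(t)=\min\{q^\top y\mid Wy=t,\ y\ge0\}$, $t\in\R^s$, and a Borel probability measure $\mu$ on $\R^s$ we study the three functions of \cite{CSS},
\begin{gather*}
Q_\E(x)=\int\varphi(z-x)\,\mu(\mathrm dz),\qquad
Q_{EE}(x)=\int\max\{\eta,\varphi(z-x)\}\,\mu(\mathrm dz),\\
Q_{D_+}(x)=\int\max\{Q_\E(x),\varphi(z-x)\}\,\mu(\mathrm dz).
\end{gather*}
Each value is a functional of the random variable $\varphi(z-x)$ that is $2$-Lipschitz in the $L^1$ norm. We keep the labels of \cite{CSS} for the assumptions.
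\begin{itemize}
\item[A1] The columns of $W$ positively span $\R^s$.
\item[A2] The system $W^\top\xi<q$ is solvable.
\item[A3] $\mu$ has a finite first moment.
\item[A4] $\mu$ has a density that is at least $r>0$ almost everywhere on $V+B_\rho$, where $\rho>0$ and $V$ is nonempty, open and convex.
\item[A5] $\mu\{z\mid\varphi(z-x)=0\}=0$ for all $x$.
\item[A6] $q\ge0$.
\end{itemize}
Under A1 and A2, the set $M_D=\{\xi\mid W^\top\xi\le q\}$ is a full-dimensional polytope and $\varphi$ is its support function. Every full-dimensional polytope arises in this way. A6 means that $0\in M_D$, or equivalently that $\varphi\ge0$. Given A4, condition A5 holds whenever $0$ is not on the boundary of $M_D$.

Fix $r,\rho>0$ and $0<a\le L/4$, and put
\[
\eps=a/L,\qquad p=r\omega_s\rho^s,\qquad p_\eps=r\omega_{s-1}\rho^s\eps^{s-1}.
\]
We assume $p<1$, as A4 requires. An instance $(W,q,\mu,V)$ is \emph{admissible} if it satisfies A1--A4 with these $r,\rho$, and $M_D$ lies in $B_L$ and has thickness (minimal width) at least $2a$. In that case $\varphi$ is $L$-Lipschitz and
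\begin{equation}\label{thick}
\varphi(t)+\varphi(-t)\ge2a\|t\|\qquad\text{for all }t.
\end{equation}
Every instance with A1--A4 is admissible for suitable $a$ and $L$. All bounds will be expressed through
\begin{equation}\label{kappa0}
\kappa_0=2ra\rho^{s-1}\int_{\{y\in\R^{s-1}:\ \|y\|\le\eps\}}\sqrt{1-\|y\|^2}\dd y .
\end{equation}
The integrand lies between $1/2$ and $1$, and its integral over the whole unit ball is $\omega_s/2$. Hence
\begin{equation}\label{size}
p_\eps\,a/\rho\ \le\ \kappa_0\ \le\ 2p_\eps\,a/\rho
\qquad\text{and}\qquad \kappa_0\le a/\rho .
\end{equation}
In particular, $\kappa_0$ has order $\eps^s$ when $s,L,r,\rho$ are fixed.

\subsection{Strong Convexity and Second Differences}

For a convex function $Q$, let $\kappa(Q)$ be the largest $\kappa\ge0$ such that $Q-\frac\kappa2\|\cdot\|^2$ is convex on $V$. We denote by $\kappa^*_\E$, $\kappa^*_{EE}(\eta)$ and $\kappa^*_{D_+}$ the infima of the three moduli over all admissible instances. The infimum of $\kappa(Q_{D_+})$ over those that also satisfy A6 is denoted by $\kappa^{*,\mathrm{A6}}_{D_+}$. Our lower bounds do not use A5 and our examples satisfy it, so adding A5 would change none of the results.

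Given a unit vector $u$, we write $t=t'+\tau u$ with $t'\perp u$, and
\[
\Delta_hf(t)=f(t+hu)+f(t-hu)-2f(t).
\]
For functions of one variable we take $u=1$. The following criterion is classical.

\begin{lem}\label{LemSchwarz}
Let $Q$ be convex on $\R^s$. Then $\Delta_hQ(x)\ge\kappa(Q)h^2$ whenever $x\pm hu\in V$. Conversely, if $\liminf_{h\downarrow0}h^{-2}\Delta_hQ(x)\ge\kappa$ for all $x\in V$ and all unit vectors $u$, then $\kappa(Q)\ge\kappa$.
\end{lem}

\begin{proof}
The first claim follows from the definition. For the second, let $\kappa'<\kappa$. At each point of $V$ and in each direction, $Q-\frac{\kappa'}2\|\cdot\|^2$ has positive second differences for small $h$. After subtracting an affine function, it therefore cannot attain its maximum over a segment at an inner point. So it lies below its chords.
\end{proof}

\begin{lem}\label{LemFlux}
Let $f$ be convex, Lipschitz, and differentiable at almost every point of the sphere $\|t\|=\rho$. With $\sigma=(\rho^2-\|t'\|^2)^{1/2}$,
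\begin{equation}\label{flux}
\lim_{h\downarrow0}\frac1{h^2}\int_{B_\rho}\Delta_hf\dd t
=J_\rho(f,u):=\int_{\|t'\|<\rho}\big[\partial_uf(t'+\sigma u)-\partial_uf(t'-\sigma u)\big]\dd t' .
\end{equation}
The bracket is nonnegative, and $J_\rho(f,\cdot)$ extends to a positive semidefinite quadratic form on $\R^s$. Under A3 and A4, the function $Q(x)=\int f(z-x)\,\mu(\mathrm dz)$ satisfies
\begin{equation}\label{lower}
\kappa(Q)\ge r\min_{\|u\|=1}J_\rho(f,u).
\end{equation}
\end{lem}

\begin{proof}
For a convex function $g$ on $\R$ and $T>0$ we have
\[
\int_{-T}^T\Delta_hg\dd\tau=\int_0^h\big[g(T+y)-g(T+y-h)\big]\dd y-\int_0^h\big[g(y-T)-g(y-T-h)\big]\dd y .
\]
Writing $g'$ for the mean of the two one-sided derivatives, we obtain
\begin{equation}\label{oned}
\lim_{h\downarrow0}\frac1{h^2}\int_{-T}^T\Delta_hg\dd\tau=g'(T)-g'(-T)\ \ge\ \frac{g(T)+g(-T)-2g(0)}T\ \ge\ 0 .
\end{equation}
The expression under the limit is at most twice the Lipschitz constant of $g$. Applying this on the lines parallel to $u$ and using dominated convergence gives \eqref{flux}. In terms of surface measure,
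\[
J_\rho(f,u)=\frac1\rho\int_{\|t\|=\rho}(\nabla f(t)^\top u)(t^\top u)\dd S(t),
\]
which is quadratic in $u$. Finally, $\Delta_hf\ge0$ and A4 give $\Delta_hQ(x)\ge r\int_{B_\rho}\Delta_hf\dd t$ for $x\in V$. Lemma \ref{LemSchwarz} now yields \eqref{lower}.
\end{proof}

The lemma applies to $\varphi$ and to $\max\{\eta,\varphi\}$, since their kinks lie on finitely many hyperplanes.

\section{Sharp Bounds for the Moduli of Recourse Functions}\label{SecMain}

Most of our examples come from one convex body, a small ball with a wide flat rim. Let $u=e_s$ be the last unit vector. For $\Lambda\in\{L/2,L\}$ put
\[
K_\Lambda=\operatorname{conv}\big(B_a\cup(B_\Lambda\cap u^\perp)\big),\qquad
\varphi_\Lambda(t)=\max\{a\|t\|,\Lambda\|t'\|\},\qquad
C_\Lambda=\{t\mid\Lambda\|t'\|>a\|t\|\}.
\]
Then $\varphi_\Lambda$ is the support function of $K_\Lambda$, and on the open cone $C_\Lambda$ it does not depend on $\tau$. On the sphere of radius $\rho$, the derivative $\partial_u\varphi_\Lambda(t'\pm\sigma u)$ equals $\pm a\sigma/\rho$ for $\|t'\|<a\rho/\Lambda$ and vanishes for $\|t'\|>a\rho/\Lambda$. Thus
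\begin{equation}\label{Jtest}
J_\rho(\varphi_\Lambda,u)=2a\rho^{s-1}\int_{\|y\|\le a/\Lambda}\sqrt{1-\|y\|^2}\dd y,
\qquad\text{so that}\qquad rJ_\rho(\varphi_L,u)=\kappa_0 .
\end{equation}

For small $\delta>0$ let $\rho'=\rho+\delta$, $p'=r\omega_s\rho'^{\,s}<1$ and $V=\operatorname{int}B_\delta$. A \emph{test measure} for $\Lambda$ is the sum of $r$ times Lebesgue measure on $B_{\rho'}$ and an absolutely continuous measure $\nu$ of mass $1-p'$, whose support $S$ is compact and satisfies $S+B_\delta\subset C_\Lambda$. Such a measure $\mu$ satisfies A3 and A4. For $|y|<\delta$, the contribution of $\nu$ to $\int\varphi_\Lambda(z-yu)\,\mu(\mathrm dz)$ is constant. This integral is therefore even in $y$, and by Lemma \ref{LemFlux}
\begin{equation}\label{testlimit}
\lim_{h\downarrow0}\frac1{h^2}\int\Delta_h\varphi_\Lambda\dd\mu=rJ_{\rho'}(\varphi_\Lambda,u).
\end{equation}

\begin{lem}\label{LemApprox}
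Let $K=K_L$ or $K=K_{L/2}+2au$, and let $\mu$ be a test measure for $L$ or $L/2$, respectively. Form one of the three functions $Q$ with the support function of $K$ in place of $\varphi$. Then the infimum of the corresponding modulus over the admissible instances with A5 is at most $\liminf_{h\downarrow0}h^{-2}\Delta_hQ(0)$. For $K=K_L$, instances with $q>0$ suffice.
\end{lem}

\begin{proof}
Approximate $B_a$ by polytopes from outside and $B_\Lambda\cap u^\perp$ by polytopes from inside. The convex hulls converge to $K_\Lambda$ and eventually lie between $B_a$ and $B_\Lambda$. For $\Lambda=L$ they contain $0$ in their interior. For $\Lambda=L/2$ their translates by $2au$ lie in $B_L$, because $2a\le L/2$, and eventually do not contain $0$. In both cases we obtain admissible instances with A5 whose functions $Q_i$ converge pointwise to $Q$. For each $h<\delta$, Lemma \ref{LemSchwarz} gives $\kappa(Q_i)\le h^{-2}\Delta_hQ_i(0)$, and the right side tends to $h^{-2}\Delta_hQ(0)$.
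\end{proof}

We first settle the risk-neutral case, which serves as the benchmark.

\begin{thm}[The expectation]\label{ThE}
Every admissible instance satisfies $rJ_\rho(\varphi,u)\ge\kappa_0$ for all unit vectors $u$. Moreover, $\kappa^*_\E=\kappa_0$.
\end{thm}

\begin{proof}
Let $g(\tau)$ be the average of $\frac12[\varphi(w+\tau u)+\varphi(w-\tau u)]$ over the unit vectors $w\perp u$. Then $g$ is even and convex, so $g'$ is nonnegative and nondecreasing on $(0,\infty)$. Also $g(0)\le L$, and pairing $w$ with $-w$ in \eqref{thick} gives $g(\tau)\ge a\sqrt{1+\tau^2}$.

Substitute $t'=\rho(1+\tau^2)^{-1/2}w$ in \eqref{flux}. Since $\nabla\varphi$ is homogeneous of degree zero,
\[
J_\rho(\varphi,u)=2\omega_{s-1}\rho^{s-1}\int_0^\infty g'\chi\dd\tau,\qquad
\chi(\tau)=-\frac{\mathrm d}{\mathrm d\tau}(1+\tau^2)^{-\frac{s-1}2}=\frac{(s-1)\tau}{(1+\tau^2)^{(s+1)/2}} .
\]
The function $\chi$ increases from $0$ on $[0,s^{-1/2}]$ and decreases afterwards. Let $\tau_1=\sqrt{\eps^{-2}-1}>s^{-1/2}$. On $[0,\tau_1]$ the function $\chi-\chi(\tau_1)$ changes sign once, from negative to positive, at some point $\tau_0$. Its integral is
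\[
\int_0^{\tau_1}(\chi-\chi(\tau_1))\dd\tau=1-s\eps^{s-1}+(s-1)\eps^{s+1}\ge0 .
\]
By monotonicity of $g'$,
\[
\int_0^{\tau_1}g'\,(\chi-\chi(\tau_1))\dd\tau\ge g'(\tau_0)\int_0^{\tau_1}(\chi-\chi(\tau_1))\dd\tau\ge0 .
\]
We use this and then integrate by parts, noting that $g\chi\to0$ at infinity:
\begin{align*}
\int_0^\infty g'\chi\dd\tau
&\ge\chi(\tau_1)\big(g(\tau_1)-g(0)\big)+\int_{\tau_1}^\infty g'\chi\dd\tau
=\int_{\tau_1}^\infty(g-g(0))(-\chi')\dd\tau\\
&\ge\int_{\tau_1}^\infty\big(a\sqrt{1+\tau^2}-L\big)(-\chi')\dd\tau .
\end{align*}
For $\varphi_L$ and the direction $e_s$ we have $g(\tau)=\max\{L,a\sqrt{1+\tau^2}\}$, and equality holds throughout. So $rJ_\rho(\varphi,u)\ge\kappa_0$ by \eqref{Jtest}, and $\kappa^*_\E\ge\kappa_0$ by \eqref{lower}.

For the converse, take $K_L$ and the test measure in which $\nu$ is uniform on $Te_1+B_\rho$, with $T$ large. Lemma \ref{LemApprox} and \eqref{testlimit} give $\kappa^*_\E\le rJ_{\rho'}(\varphi_L,e_s)$, which tends to $\kappa_0$ as $\delta\downarrow0$.
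\end{proof}

\subsection{The modulus of $Q_{EE}$}

Raising the target flattens the integrand near the origin, and one might expect the guaranteed modulus to fade gradually. However, \eqref{flux} involves only slopes on the boundary of the ball. Curvature removed from the interior reappears along the edge of the flat region, as long as that edge stays inside the ball.

\begin{thm}[The expected excess]\label{ThEE}
\leavevmode
\begin{itemize}
\item[(i)] If $\eta\le a\rho$, then $\kappa_0/(2s)\le\kappa^*_{EE}(\eta)\le\kappa_0$.
\item[(ii)] If $\eta\le a\rho$ and an admissible instance has $B_a\subset M_D$, then
\[
\kappa(Q_{EE})\ge r\min_{\|u\|=1}J_\rho(\varphi,u)\ge\kappa_0 .
\]
\item[(iii)] If $\eta>a\rho$, there is an admissible instance with A5 and A6 for which $Q_{EE}$ is constant on $V$.
\end{itemize}
\end{thm}

\begin{proof}
Let $f=\max\{\eta,\varphi\}$ with $\eta\le a\rho$. At almost every point $t$ of the sphere $\|t\|=\rho$, both $f$ and $\varphi$ are differentiable and $\varphi(t)\ne a\rho$. At such a point, $\nabla f(t)=\nabla\varphi(t)$ if $\varphi(t)>\eta$, and $\nabla f(t)=0$ otherwise. In the situation of (ii) we have $\varphi\ge a\rho$ on the sphere. So $J_\rho(f,u)=J_\rho(\varphi,u)$, and (ii) follows from \eqref{lower} and Theorem \ref{ThE}.

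For (i), put $c(t)=\pm\partial_uf(t)$ at $t=t'\pm\sigma u$. If $\varphi(t)\le\eta$, then $c(t)=0$. If $\varphi(t)>\eta$, then Euler's identity gives
\[
\sigma c(t)=\varphi(t)-\nabla\varphi(t)^\top t'\ge\varphi(t)-L\|t'\| .
\]
Consider an antipodal pair of such points, labeled so that $\varphi(t)\ge\varphi(-t)$. By \eqref{thick}, $\varphi(t)>a\rho\ge\eta$. For $\|t'\|\le\eps\rho$ it follows that
\[
\sigma\big(c(t)+c(-t)\big)\ge\min\big\{\varphi(t)-L\|t'\|,\ \varphi(t)+\varphi(-t)-2L\|t'\|\big\}\ge a\rho-L\|t'\|\ge0 .
\]
Restrict the integral in \eqref{flux} to $\|t'\|\le\eps\rho$, and replace $t'$ by $-t'$ in its second term. Since $\sigma\le\rho$,
\[
rJ_\rho(f,u)\ge r\int_{\|t'\|\le\eps\rho}\Big(a-\frac{L\|t'\|}\rho\Big)\dd t'=\frac{p_\eps a}{s\rho}\ge\frac{\kappa_0}{2s} .
\]
This proves the lower bound. For the upper bound we use the example from Theorem \ref{ThE}. The function $\max\{\eta,\varphi_L\}$ agrees with $\varphi_L$ near the sphere of radius $\rho'>\rho$, and it does not depend on $\tau$ in $C_L$. So $h^{-2}\Delta_hQ_{EE}(0)$ again tends to $rJ_{\rho'}(\varphi_L,e_s)$.

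For (iii), choose $\delta$ with $(a+\delta)(\rho+2\delta)\le\eta$, $a+\delta\le L$ and $p'<1$. Let $B_a\subset M_D\subset B_{a+\delta}$, let $\mu$ be uniform on $B_{\rho'}$, and let $V=\operatorname{int}B_\delta$. Then $\varphi(z-x)\le\eta$ almost surely for every $x\in V$.
\end{proof}

\subsection{The modulus of $Q_{D_+}$}

\begin{thm}[The upper semideviation]\label{ThD}
\leavevmode
\begin{itemize}
\item[(i)] Every admissible instance with A6 satisfies $\kappa(Q_{D_+})\ge\frac p{3s}\kappa(Q_\E)$, and
\[
\frac p{3s}\,\kappa_0\ \le\ \kappa^{*,\mathrm{A6}}_{D_+}\ \le\ p\,\kappa_0 .
\]
\item[(ii)] Over all admissible instances,
\[
8^{-s}p_\eps\,\kappa_0\ \le\ \kappa^*_{D_+}\ \le\ 32^s p_\eps\,\kappa_0 .
\]
\end{itemize}
Thus, for fixed $s,L,r,\rho$, the worst-case modulus has order $\eps^s$ under A6 and order $\eps^{2s-1}$ without it.
\end{thm}

We describe the geometry before giving the proof. Where the cost lies below its mean, the integrand of $Q_{D_+}$ equals $Q_\E(x)$. Curvature located there is retained only after multiplication by the probability of that region. If $\varphi\ge0$, this probability cannot be small. If $\varphi$ takes negative values, a remote event of tiny probability can lower the mean until the region is a thin tube about one axis. The tube may still contain all the curvature in the direction of that axis, and then the factor $\eps^{s-1}$ is lost a second time.

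\begin{proof}
\emph{Lower bounds.} Fix $x\in V$ and a unit vector $u$. Put $M(y)=Q_\E(x+yu)$ and $m=M(0)$. Let $\Gamma_h(t)\ge0$ be the second difference at $y=0$ of the convex function $y\mapsto\max\{M(y),\varphi(t-yu)\}$. Then
\begin{equation}\label{Gamma}
\Delta_hQ_{D_+}(x)=\int\Gamma_h(z-x)\,\mu(\mathrm dz).
\end{equation}
For $h$ so small that $x\pm hu\in V$,
\begin{equation}\label{below}
\varphi(t)\le m\quad\Longrightarrow\quad\Gamma_h(t)\ge\Delta_hM(0)\ge\kappa(Q_\E)h^2\ge\kappa_0h^2 .
\end{equation}

Assume A6 and put $Z=\varphi(z-x)$, so that $Z\ge0$ and $m=\E Z>0$. In view of \eqref{Gamma}, \eqref{below} and Lemma \ref{LemSchwarz}, it suffices to show $\mu\{Z\le m\}\ge p/(3s)$. Let $\lambda=1+1/s$.

Suppose that $\varphi\le\lambda m$ on at least half of $B_\rho$ by volume. Shrinking this set by the factor $\lambda$ gives a subset of $B_\rho\cap\{\varphi\le m\}$. So A4 yields $\mu\{Z\le m\}\ge\lambda^{-s}p/2\ge p/6\ge p/(3s)$. In the remaining case $\mu\{Z>\lambda m\}\ge p/2$, and
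\[
m\,\mu\{Z\le m\}\ge\E(m-Z)_+=\E(Z-m)_+\ge\frac ms\cdot\frac p2 .
\]
This proves the lower bounds in (i).

Now drop A6. Fix $t'\perp u$ with $\|t'\|\le\eps\rho/8$ and put $g(\tau)=\varphi(t'+\tau u)$. We claim that
\begin{equation}\label{line}
\liminf_{h\downarrow0}\frac1{h^2}\int_{-3\rho/4}^{3\rho/4}\Gamma_h(t'+\tau u)\dd\tau\ge\frac{\rho\kappa_0}4 .
\end{equation}

Case 1: $\min\{g(T),g(-T)\}\le m$ for all $T\in[\rho/2,3\rho/4]$. Then $g\le m$ on a subset of the interval of integration of measure at least $\rho/4$, and \eqref{line} follows from \eqref{below}.

Case 2: $g(T)>m$ and $g(-T)>m$ for some $T\in[\rho/2,3\rho/4]$. For small $|y|$ we then have $g>M(y)$ within distance $|y|$ of $\pm T$. Hence
\begin{align*}
\int_{-T}^T\max\{M(y),g(\tau-y)\}\dd\tau
&=\int_{-T}^Tg(\tau-y)\dd\tau+\int_{-T-y}^{T-y}(M(y)-g(\tau))_+\dd\tau\\
&=\int_{-T}^Tg(\tau-y)\dd\tau+\int_{-T}^{T}(M(y)-g(\tau))_+\dd\tau .
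\end{align*}
The last integral is convex in $y$. So $\int_{-T}^T\Gamma_h(t'+\tau u)\dd\tau\ge\int_{-T}^T\Delta_hg\dd\tau$ for small $h$. By \eqref{oned}, \eqref{thick} and \eqref{size}, the left side of \eqref{line} is at least
\[
\frac{g(T)+g(-T)-2g(0)}T\ge\frac{2aT-4L\|t'\|}T\ge a\ge\rho\kappa_0 .
\]
This proves \eqref{line}.

The cylinder $\{\|t'\|\le\eps\rho/8,\ |\tau|\le3\rho/4\}$ lies in $B_\rho$. By \eqref{Gamma}, A4 and Fatou's lemma,
\[
\liminf_{h\downarrow0}h^{-2}\Delta_hQ_{D_+}(x)\ge r\omega_{s-1}\Big(\frac{\eps\rho}8\Big)^{s-1}\frac{\rho\kappa_0}4\ge8^{-s}p_\eps\kappa_0 .
\]
Lemma \ref{LemSchwarz} gives the lower bound in (ii).

\medskip
\emph{The example for (i).} Let $u=e_s$ and take the example from Theorem \ref{ThE}. As $T\to\infty$, we have $Q_\E(yu)=(1-p')LT+O(1)$ uniformly for $|y|<\delta$. The cost $\varphi_L(z-yu)$ is $O(1)$ on $B_{\rho'}$ and $LT+O(1)$ on the support of $\nu$. For large $T$ it thus lies below its mean on the first set and above it on the second. Hence $Q_{D_+}(yu)=p'Q_\E(yu)+\text{const}$ for $|y|<\delta$. Lemma \ref{LemApprox} gives $\kappa^{*,\mathrm{A6}}_{D_+}\le p'rJ_{\rho'}(\varphi_L,u)$, which tends to $p\kappa_0$ as $\delta\downarrow0$.

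\medskip
\emph{The example for (ii).} Let $\Lambda=L/2$ and $K=K_\Lambda+2au$, with support function
\[
\varphi(t)=\varphi_\Lambda(t)+2at_s .
\]
Choose a unit vector $v$ with $\|v'\|=\frac65a/\Lambda\le\frac35$ and $v_s<0$. Then $v_s\le-\frac45$, $v\in C_\Lambda$, and $\varphi(v)\le\frac65a-\frac85a<0$.

Fix $\delta<\rho/4$ with $p'+\delta<1$. Let $\nu$ spread mass $1-p'-\delta$ uniformly over $Te_1+B_\rho$ and mass $\delta$ uniformly over $T'v+B_\rho$. The parameters are chosen in three steps.
\begin{itemize}
\item Take $T'$ so large that $T'v+B_{\rho'}\subset C_\Lambda$. This remains true when $T'$ increases.
\item Take $T$ so large that $Te_1+B_{\rho'}\subset C_\Lambda$, that $\varphi>5a\rho$ on $Te_1+B_\rho$, and that $Q_\E(0)>4a\rho$.
\item Increase $T'$ until $Q_\E(0)=4a\rho$. This is possible by continuity, since $\varphi(v)<0$.
\end{itemize}
The resulting $\mu$ is a test measure for $\Lambda$. For $|y|<\delta$ put
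\[
Z_y(z)=\varphi_\Lambda(z-yu)+2az_s,\qquad M(y)=\int Z_y\dd\mu .
\]
Then $M$ is even and convex, $M(0)=4a\rho$, and
\begin{equation}\label{shifted}
Q_{D_+}(yu)+2ay=\int\max\{M(y),Z_y\}\dd\mu .
\end{equation}
Let $h<\delta$ be so small that $M(h)<5a\rho$. Put $D=\Delta_hM(0)=2(M(h)-M(0))$. For $z$ in the support of $\mu$ we estimate the second difference of the integrand in \eqref{shifted}.

If $Z_y(z)$ is constant for $|y|\le h$, it equals $\varphi(z)$. The second difference is then at most $D$, and it vanishes when $\varphi(z)\ge5a\rho$. Otherwise $z\in B_{\rho'}$ and $\Lambda\|z'\|\le a(\rho'+h)$. For all $|y|\le h$ we then have
\[
Z_y(z)\le a(\rho'+h)+2a\rho'<4a\rho\le M(y).
\]
So the second difference equals $D$, and again $\varphi(z)<5a\rho$. Altogether,
\[
\Delta_hQ_{D_+}(0)\le D\,\mu\{\varphi<5a\rho\}.
\]
A point $z\in B_{\rho'}$ with $\varphi(z)<5a\rho$ satisfies $\Lambda\|z'\|<5a\rho+2a\rho'<8a\rho$, that is, $\|z'\|<16\eps\rho$. Hence
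\[
\mu\{\varphi<5a\rho\}\le\delta+2r\rho'\omega_{s-1}(16\eps\rho)^{s-1}.
\]
By \eqref{testlimit} and \eqref{Jtest}, $\lim_{h\downarrow0}D/h^2\le2ra\omega_{s-1}(2\eps\rho')^{s-1}$. We apply Lemma \ref{LemApprox}, let $\delta\downarrow0$, and use \eqref{size} to obtain
\[
\kappa^*_{D_+}\le2\cdot16^{s-1}p_\eps\cdot2^sp_\eps\,a/\rho\le32^sp_\eps\kappa_0 . \qedhere
\]
\end{proof}

\subsection{Computing the modulus of a given instance}

In this subsection $\mu$ is uniform on $[-2,2]^s$ and $V=(-1,1)^s$, so A4 holds with $\rho=1$ and $r=4^{-s}$. Suppose that $B_a\subset M_D\subset B_L$ and $\eta\le a$. The preceding theorems bound all three moduli from below by $s^{-O(s)}L\eps^s$. Since the three functions are $L$-Lipschitz, Lemma \ref{LemSchwarz} with $h=1/2$ bounds the moduli from above by $4L$. A formula in $a$ and $L$ alone thus approximates them within a factor $s^{O(s)}\eps^{-s}$. We show that reading $W$ and $q$ is of little help.

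\begin{thm}[Hardness of approximation]\label{ThNP}
For every $\delta\in(0,1/2)$ there is an integer $N$ with the following property. Consider integer data $(W,q)$ with $q>0$ that satisfy A1, A2, A5 and $B_a\subset M_D\subset B_L$, where $L=s$ and $\eps=a/L=s^{-N}$. It is NP-hard to distinguish between the two cases
\begin{itemize}
\item[(Y)] $Q_\E$, $Q_{D_+}$ and $Q_{EE}$ for every $\eta\le a$ all have modulus at least $L\eps^{\delta s}$;
\item[(N)] all of these functions have modulus at most $L\eps^{(1-\delta)s}$.
\end{itemize}
\end{thm}

Unless $\mathrm P=\mathrm{NP}$, no polynomial-time algorithm can therefore always return a valid modulus that exceeds $\eps^{(1-2\delta)s}$ times the best one, for any of the three functions.

A \emph{cover} of a hypergraph is a set of vertices that meets every edge. We use the following result of Dinur, Guruswami, Khot and Regev \cite[Theorem 4.1 and Lemmas 4.2, 4.3]{DGKR}. Their hypergraphs carry vertex weights, which are removed by duplicating vertices, as noted in their introduction.
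\begin{quote}
For every $\delta'>0$ there is $k\ge3$ such that the following is NP-hard. Given a $k$-uniform hypergraph with $n$ vertices and minimum cover size $\beta$, distinguish $\beta\le\delta'n$ from $\beta\ge(1-\delta')n$.
\end{quote}

\begin{proof}[Proof of Theorem \ref{ThNP}]
Take $\delta'=\delta/2$ and $N=\lceil16/\delta\rceil$. Let $\mathcal F\neq\emptyset$ be the edge set of such a hypergraph on $\{1,\dots,n\}$. By passing to disjoint copies we may assume that $\beta\ge2$ and that $n$ exceeds any constant depending on $\delta$. Put $s=n+1$ and $a=s^{1-N}$, so that $ka\le1/3$. Define
\[
M_D=\Big\{\xi\in\R^s\ \Big|\ |\xi_i|\le1\ \ (i\le n),\quad |\xi_s|\le a\sum_{i\in F}(1-|\xi_i|)\ \ (F\in\mathcal F)\Big\}.
\]
This polytope is described by $2n+2^{k+1}|\mathcal F|$ linear inequalities with positive right-hand sides. After scaling, their coefficients are integers bounded by a polynomial in $s$. Also $B_a\subset M_D\subset B_s$, so the data have the required properties. We will show that each of the moduli $\kappa$ in question satisfies
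\begin{equation}\label{sandwich}
s^{-4s}a^{\beta+1}\le\kappa\le s^sa^\beta .
\end{equation}

Write $t'=(t_1,\dots,t_n,0)$. Substituting $y_i=1-|\xi_i|$ gives $\varphi(t)=\|t'\|_1+\psi(t)$, where
\[
\psi(t)=\max_{y\in[0,1]^n}\Big\{a|t_s|\min_{F\in\mathcal F}\sum_{i\in F}y_i-\sum_{i\le n}|t_i|y_i\Big\}\in\big[0,\,ka|t_s|\big].
\]
This function has two properties.
\begin{itemize}
\item[(a)] For every cover $C$ we have $\psi(t)\ge a|t_s|-\sum_{i\in C}|t_i|$.
\item[(b)] If $\psi(t)>0$, there is a cover $C$ with $|t_i|\le ka|t_s|$ for all $i\in C$.
\end{itemize}
For (a), let $y$ be the indicator vector of $C$. For (b), take a maximizer $y$ and put $\lambda=\min_F\sum_{i\in F}y_i>0$. Then $C=\{i\mid y_i\ge\lambda/k\}$ is a cover, and $|t_i|\lambda/k\le\sum_j|t_j|y_j<a|t_s|\lambda$ for $i\in C$.

\medskip
\emph{Upper bound in \eqref{sandwich}.} Let $x\in\{0,\pm\frac12e_s\}$. Almost surely $\psi(z-x)\le\frac52ka\le1$. By (b), $\psi(z-x)$ vanishes unless at least $\beta$ of the coordinates $z_1,\dots,z_n$ have absolute value at most $\frac52ka$. This has probability at most $2^n(2ka)^\beta\le(4k)^na^\beta$. Hence the three random variables $\varphi(z-x)$ all lie within $L^1$ distance $(4k)^na^\beta$ of $\|z'\|_1$. Our functionals are $2$-Lipschitz in $L^1$, so $\Delta_{1/2}Q(0)\le8(4k)^na^\beta$ in the direction $e_s$. Lemma \ref{LemSchwarz} gives $\kappa\le32(4k)^na^\beta\le s^sa^\beta$ for large $s$.

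\medskip
\emph{Lower bound in \eqref{sandwich}.} Let $J(v)=J_1(\varphi,v)$ be the quadratic form from Lemma \ref{LemFlux}. We need three estimates.

First, let $C$ be a minimum cover. Consider the points $t'$ with $|t_i|\le a/(4s)$ for $i\in C$ and $|t_i|\le1/(4s)$ for the other $i\le n$. They form a box of volume $a^\beta(2s)^{-n}$, on which $\sigma\ge1/2$. By convexity and (a), the bracket in \eqref{flux} for $u=e_s$ is at least $4\psi(t'+\frac12e_s)\ge a$ on this box. Thus
\begin{equation}\label{J1}
J(e_s)\ge a^{\beta+1}(2s)^{-s}.
\end{equation}

Second, fix $i\le n$. Let $U\subset B_1$ be the box on which $|t_i|\le1/(2s)$ and $1/(2s)\le t_j\le1/s$ for all $j\ne i$, including $j=s$. Because $\beta\ge2$ and $ka\le1/3$, property (b) shows that $\psi=0$ near $U$. There $\varphi$ is the sum of $|t_i|$ and a linear function. In the direction of any unit vector $v$ we get $\int_U\Delta_h\varphi\dd t=2v_i^2h^2(2s)^{1-s}$ for small $h$. Choosing $i$ with $v_i^2\ge\|v'\|^2/s$ yields
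\begin{equation}\label{J2}
J(v)\ge s^{-1}(2s)^{-s}\|v'\|^2\qquad\text{for all }v\in\R^s.
\end{equation}

Third, \eqref{flux} gives $J(v)\le2L\omega_{s-1}\|v\|^2\le12s\|v\|^2$.

Since $\sqrt J$ is a seminorm, the second and third estimates imply
\[
|v_s|\sqrt{J(e_s)}\le\sqrt{J(v)}+\sqrt{J(v')}\le5s(2s)^{s/2}\sqrt{J(v)} .
\]
Together with \eqref{J1} and \eqref{J2}, this gives
\[
\|v\|\le\|v'\|+|v_s|\le6s(2s)^sa^{-(\beta+1)/2}\sqrt{J(v)} .
\]
By \eqref{lower}, Theorem \ref{ThEE}(ii) and Theorem \ref{ThD}(i), each of the moduli is at least $\frac{pr}{3s}\min_{\|v\|=1}J(v)$. Here $r=4^{-s}$ and $p=r\omega_s\ge(4s)^{-s}$. For large $s$ we conclude that
\[
\kappa\ge\frac{a^{\beta+1}}{108\,s^3\,64^s\,s^{3s}}\ge s^{-4s}a^{\beta+1}.
\]

\medskip
\emph{The gap.} Since $a=s\eps$, $L=s=\eps^{-1/N}$ and $\beta\le s$, the bounds \eqref{sandwich} imply
\[
L\eps^{\beta+1+4s/N}\le\kappa\le L\eps^{\beta-2s/N}.
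\]
We have $4s/N\le\delta s/4$, and we may assume $s\ge4/\delta$. So $\beta\le\delta n/2$ implies (Y), and $\beta\ge(1-\delta/2)n$ implies (N).
\end{proof}

\section{Conclusion}\label{SecCon}

The moduli found above make the constant in the usual square-root stability estimate explicit; compare \cite{RS}, \cite{CSS} and \cite[Theorem 5]{CS18}. We include the standard argument. Let $W_1$ be the $L_1$-Wasserstein distance, and indicate the measure by a superscript.

\begin{prop}
Take an admissible instance, a convex set $X\subset V$ and a convex function $G:X\to\R$. Let $Q$ be $Q_\E$, $Q_{D_+}$, or $Q_{EE}$ with $\eta\le a\rho$, and let $\kappa>0$ be the corresponding lower bound from Theorem \ref{ThE}, \ref{ThD} or \ref{ThEE}. Let $\tilde\mu$ be a probability measure with a finite first moment. If $x$ minimizes $G+Q^\mu$ and $\tilde x$ minimizes $G+Q^{\tilde\mu}$ over $X$, then
\[
\|x-\tilde x\|\le\big(8L\,W_1(\mu,\tilde\mu)/\kappa\big)^{1/2}.
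\]
\end{prop}

\begin{proof}
An optimal coupling shows that $|Q^\mu-Q^{\tilde\mu}|\le2LW_1(\mu,\tilde\mu)$ everywhere. By strong convexity and the optimality of both points,
\[
\tfrac\kappa2\|x-\tilde x\|^2\le(G+Q^\mu)(\tilde x)-(G+Q^\mu)(x)\le4LW_1(\mu,\tilde\mu).\qedhere
\]
\end{proof}

Theorems \ref{ThE}--\ref{ThD} show that no larger modulus can be inserted here on the basis of $s,a,L,r,\rho$ alone, apart from factors that depend only on $s$. Theorem \ref{ThNP} limits what can be gained by computation.

\subsection{Open questions}

We have found the exact worst-case constant for the expectation, and the exact range of targets for the expected excess. The remaining bounds are sharp up to the factors $2s$, $3s$ and $256^s$, and the exact constants are open. We also do not know whether, without A6, the modulus of $Q_{D_+}$ is hard to approximate within factors close to $\eps^{-2s}$. Finally, the example in Theorem \ref{ThD}(ii) uses a distribution with three separated parts. It would be interesting to know which shape conditions on $\mu$ restore the exponent $s$.

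\begin{thebibliography}{9}

\bibitem{AOPT} A.~A. Ahmadi, A.~Olshevsky, P.~A. Parrilo, J.~N. Tsitsiklis: NP-hardness of deciding convexity of quartic polynomials and related problems. Math. Program. 137, 453--476 (2013).

\bibitem{CSS} M.~Claus, R.~Schultz, K.~Sp\"urkel: Strong convexity in stochastic programs with deviation risk measures. arXiv:1802.06585 (2018). Journal version: Strong convexity in risk-averse stochastic programs with complete recourse. Comput. Manag. Sci. 15, 411--429 (2018).

\bibitem{CS18} M.~Claus, K.~Sp\"urkel: Strong convexity for risk-averse two-stage models with fixed complete linear recourse. arXiv:1812.08109 (2018).

\bibitem{CS22} M.~Claus, K.~Sp\"urkel: Improving constants of strong convexity in linear stochastic programming. Preprint, TRR 154 (2021); Oper. Res. Lett. 50 (2022).

\bibitem{DGKR} I.~Dinur, V.~Guruswami, S.~Khot, O.~Regev: A new multilayered PCP and the hardness of hypergraph vertex cover. SIAM J. Comput. 34, 1129--1146 (2005). Numbering as in arXiv:cs/0304026.

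\bibitem{RS} W.~R\"omisch, R.~Schultz: Stability of solutions for stochastic programs with complete recourse. Math. Oper. Res. 18, 590--609 (1993).

\bibitem{Schultz} R.~Schultz: Strong convexity in stochastic programs with complete recourse. J. Comput. Appl. Math. 56, 3--22 (1994).

\end{thebibliography}

\end{document}
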